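# No Spurious Supports under the $\ell_{1,\infty}$ Norm; Application to Feature Selection by Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting the first layer of a neural network onto the $\ell_{1,\infty}$ ball sets whole columns to zero, and the surviving columns are reported as the informative features. Training is nonconvex, so this list could depend on the local minimum that is reached. We determine when every local minimum gives the right list. Suppose that $k$ informative features are hidden among $m$, the others being Gaussian noise. We consider classifiers of any depth and width, with a standard smooth activation, generic weight decay and a small projection threshold. From $\mathcal O(\log m)$ samples, all local minima select exactly the informative features if and only if these features satisfy a staircase condition. The local minima need not have small loss, and the network need not be able to fit the data. After a randomized rank encoding, the result holds for independent noise features with arbitrary laws, and the only remaining obstruction is a dependence that cannot be detected one feature at a time. The constants depend on the informative features and on the network, but not on $m$.

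## I. Introduction

In biology, a classifier is often trained on far fewer samples than features, and the list of features that it uses matters as much as its accuracy. Perez, Condat and Barlaud [1] obtain this list by constraining the first-layer matrix $W\in\mathbb R^{n\times m}$ in the norm
$$\|W\|_{1,\infty}=\sum_{j=1}^m\max_{i}|W_{i,j}|.$$
In their synthetic experiment, about forty features out of ten thousand survive training on a thousand samples. The cost of the projection has received much attention [1]–[3] and is now linear [4]. This leaves the question that motivates the projection: are the surviving features the right ones?

Existing guarantees are of three kinds. The first concerns global minimizers. Dinh and Ho [5] prove that a two-stage adaptive group lasso is selection consistent for well-specified analytic networks in fixed dimension. They leave open both the plain penalty and the high-dimensional regime. Li, Wang and Ding [6] analyze the lasso when the data come from a two-layer ReLU network.

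The second kind follows a particular algorithm from a particular initialization. Abbe, Boix-Adserà and Misiakiewicz [7] introduced the merged-staircase property, which governs learning by stochastic gradient descent from $\mathcal O(m)$ samples. It was extended to general labels and losses in [8]. Specially designed training schemes learn sparse index models with a logarithmic dependence on $m$ [9], [10].

The third kind, which is closest to this work, concerns all stationary points of a population loss. Building on [11], Tsikouras et al. [12] show that second-order stationary points put no weight on irrelevant Gaussian directions. They do not show that the relevant directions are kept. Ruan, Liu and Jordan [13] obtain both rejection and recovery results, for a kernel model in which the predictor is optimized exactly.

In this paper, we prove both rejection and recovery, from a finite sample, at every local minimum of a deep network. We also show that the condition under which this holds is necessary (Theorem 1). A local minimum can therefore be a poor classifier and still be a correct feature selector. Theorem 2 removes all Gaussian and moment assumptions. To our knowledge, no earlier result shows that all local minima of a neural network retain the informative features.

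For rejection, we take from [12] the idea of combining Stein's identity with the curvature in the biases, and we make it uniform over the $\ell_{1,\infty}$ ball. For recovery, we give each weight its own decay coefficient. Such generic regularizers have been used to make critical points nondegenerate [14], [15]. Our main new step is to show that they also force the support of each neuron to be closed under a statistical dependence relation.

Section II gives the definitions. Section III proves the two theorems and gives a polynomial-time algorithm. Section IV returns to the setting of [1]. Three technical lemmas are proved in the Appendix.

## II. $\ell_{1,\infty}$ Ball, Networks, and Stable Points

### A. Definitions

We observe $N$ independent copies of $(x,y)\in\mathbb R^m\times\{1,\dots,q\}$, with $m,q\ge2$, and write $\hat{\mathbb E}$ for the sample mean. Except in Section III-C, the features are sub-Gaussian: for some $\kappa\ge1$, $\|x_j\|_{L^p}\le\kappa\sqrt p$ for all $j$ and all $p\ge1$.

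The network has $D\ge1$ hidden layers of arbitrary widths:
$$h=h^{(1)}=Wx+b\in\mathbb R^n,\qquad h^{(l+1)}=V_l\,\sigma(h^{(l)})+c_l\quad(1\le l\le D).$$
Its output is $f=h^{(D+1)}\in\mathbb R^q$. We set $V=(V_l,c_l)_{l\le D}$ and $z=(b,V)$. The loss is the cross entropy $\ell=\log\sum_ce^{f_c}-f_y$. The symbols $\nabla\ell$ and $\nabla^2\ell$ denote derivatives with respect to $h$.

The activation $\sigma$ is SiLU, softplus or the sigmoid. We use only the following elementary properties.

- **(A1)** $\sigma$ is holomorphic on the strip $|\mathrm{Im}\,t|<1$, and $\sigma'$ is bounded there. Hence $\sigma''$ and $\sigma'''$ are bounded on $\mathbb R$.
- **(A2)** $t\sigma'(t)-\sigma(t)$ is bounded on $\mathbb R$.
- **(A3)** As $t\to+\infty$, $\sigma(-t)\to0$ and $\sigma'(u-t)/\sigma'(-t)\to e^u$. For large $t$, this ratio is $\mathcal O(e^{2|u|})$, uniformly in $u$ and $t$.

The training objective is
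$$\phi(W,z)=\hat{\mathbb E}\,\ell+\frac12\sum_{i,j}\lambda_{i,j}W_{i,j}^2+\frac\beta2\|z-z^0\|_2^2,\qquad\lambda_{i,j}\ge\beta\ge0.\tag{1}$$
Ordinary weight decay is the case $\lambda_{i,j}=\beta$, $z^0=0$. Our theorems hold for Lebesgue-almost every $(\lambda,z^0)$, so an arbitrarily small random perturbation of ordinary weight decay is enough.

Let $w_j$ be the $j$-th column of $W$, and let $\operatorname{supp}W=\{j:w_j\ne0\}$. The dual norm is $\|W\|_{\infty,1}=\max_j\|w_j\|_1$.

A point $(W,z)$ is **$\varepsilon$-stationary with threshold $\theta\ge0$** if there is a matrix $G$ with $\|G\|_{\infty,1}\le1$ and $\langle G,W\rangle=\|W\|_{1,\infty}$ such that
$$\|\nabla_W\phi+\theta G\|_{\infty,1}\le\varepsilon,\qquad\|\nabla_z\phi\|_2\le\varepsilon.\tag{2}$$
It is **$\varepsilon$-stable** if, in addition,
$$u^\top(\nabla_b^2\phi)\,u\ge-\varepsilon\|u\|_\infty^2\quad\text{for all }u\in\mathbb R^n.\tag{3}$$
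Condition (3) involves only the $n$ biases of the first layer.

Every local minimizer of $\phi$ on a ball $\|W\|_{1,\infty}\le C$, $C>0$, is $0$-stable, and its threshold is the Lagrange multiplier. At such a point, after a gradient step of size $\eta$, the projection removes an $\ell_1$ mass $\eta\theta$ from each surviving column. Up to the step size, $\theta$ is thus the number computed by the algorithm of [1]. Likewise, every local minimizer of
$$F_\theta=\phi+\theta\|W\|_{1,\infty}$$
is $0$-stable with threshold $\theta$.

### B. Properties

Stationary points cannot be large, whatever the data are.

**Lemma 1.** *Let $\beta>0$. There is a constant $R_0$, depending only on $\beta$, $z^0$ and the architecture, and not on $m$, such that every $\varepsilon$-stationary point with threshold $\theta$ and $\varepsilon\le\min(1,\theta/2)$ satisfies*
$$\|z\|_2\le R_0,\qquad\|W\|_F\le R_0,\qquad\theta\|W\|_{1,\infty}\le R_0.$$

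We call $z$ *$R$-bounded* if all biases, and the $\ell_1$ norms of all rows of the matrices $V_l$, are at most $R$ in absolute value. The next estimate does not depend on the widths.

**Lemma 2.** *Let $C\ge0$, $\delta\in(0,1)$ and $N\ge\log(8m/\delta)$. For a suitable constant $K_0=K_0(R,D,q,\kappa)$, set*
$$\Delta=K_0(1+C)\sqrt{\log(8m/\delta)/N}.$$
*With probability at least $1-\delta$,*
$$\big\|(\hat{\mathbb E}-\mathbb E)[x_j\nabla\ell]\big\|_1\le\Delta,\qquad\big|u^\top(\hat{\mathbb E}-\mathbb E)[\nabla^2\ell]\,v\big|\le\Delta\|u\|_\infty\|v\|_\infty,\tag{4}$$
*simultaneously for all $j,u,v$, all $W$ with $\|W\|_{1,\infty}\le C$, and all $R$-bounded $z$.*

Here and below, $\mathbb E$ is taken over a fresh copy of $(x,y)$, with the parameters held fixed.

## III. Selection at Local Minima

### A. Selection mechanisms

*a) Rejecting features.* The first proposition says when a block of features with a Gaussian component is used.

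**Proposition 1.** *Let $T$ be a nonempty set of features with $x_T=\nu+\xi$, where $\xi\sim\mathcal N(0,\Gamma)$ is independent of $(\nu,y,x_{T^c})$. Assume that $\Gamma_{j,j}\le1$ and $\lambda_{i,j}\ge\beta\|\Gamma\|_{\rm op}$ for $j\in T$. On the event (4), consider an $\varepsilon$-stable point with threshold $\theta$, with $\|W\|_{1,\infty}\le C$ and $z$ $R$-bounded. Let $s=\max_{j\in T}\|\mathbb E[\nu_j\nabla\ell]\|_1$. Then*
$$W_T=0\ \Rightarrow\ s\le\theta+\Delta+\varepsilon,\qquad W_T\ne0\ \Rightarrow\ s\ge\theta-(1+C)(\Delta+\varepsilon).$$

*Proof.* Given $(\nu,y,x_{T^c})$, the vector $h$ is a constant plus $W_T\xi$. Gaussian integration by parts gives, for $j\in T$,
$$\mathbb E[x_j\nabla\ell]=\mathbb E[\nu_j\nabla\ell]+\sum_{l\in T}\Gamma_{j,l}\,\mathbb E[\nabla^2\ell]\,w_l.\tag{5}$$
If $W_T=0$, the claim follows from (2), (4) and (5).

Otherwise, let $a=\|W_T\|_{1,\infty}\in(0,C]$. Pairing (2) with $W_T$ gives
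$$\varepsilon a\ge\theta a+\sum_{j\in T}w_j^\top\hat{\mathbb E}[x_j\nabla\ell]+\beta\|\Gamma\|_{\rm op}\|W_T\|_F^2.$$
By (4), (5) and $|\Gamma_{j,l}|\le1$, the middle sum is at least
$$-(s+\Delta)a-\Delta a^2+\sum_{j,l\in T}\Gamma_{j,l}\,w_j^\top\hat{\mathbb E}[\nabla^2\ell]\,w_l.$$
We have $\hat{\mathbb E}[\nabla^2\ell]=\nabla_b^2\phi-\beta I$. The term $-\beta I$ contributes at least $-\beta\|\Gamma\|_{\rm op}\|W_T\|_F^2$. By (3), the other term contributes
$$\mathbb E\big[(W_T\xi)^\top(\nabla_b^2\phi)(W_T\xi)\big]\ge-\varepsilon\,\mathbb E\Big(\sum_{j\in T}\|w_j\|_\infty|\xi_j|\Big)^2\ge-\varepsilon a^2.$$
Combining these bounds and dividing by $a$ yields $s\ge\theta-(1+a)(\Delta+\varepsilon)$. ∎

*b) Retaining features.* Let $S$ be a set of $k$ features, and let $P$ be the joint law of $(x_S,y)$. We call a set $A\subseteq S$ **closed** if
$$\mathbb E[x_j\mid x_A,y]=0\quad\text{almost surely, for every }j\in S\setminus A.\tag{6}$$
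The set $S$ is always closed. Following the terminology of [7], we call $P$ a **staircase** if no other set is closed. Equivalently, every proper subset of $S$, together with the label, predicts the mean of at least one more feature.

For example, let $x_S$ be uniform on $\{\pm1\}^k$, let $q=2$, and let
$$\Pr(y=1\mid x_S)=\tfrac12+\tfrac1{2k}(x_1+x_1x_2+\dots+x_1\cdots x_k).$$
Each of $x_2,\dots,x_k$ is independent of $y$. Nevertheless $P$ is a staircase: if $j$ is the first index missing from $A$, then $\mathbb E[x_1\cdots x_j1_{y=1}]\ne0$.

Consider the network that receives only $x_S$. Let $L(W,z)=\mathbb E\,\ell$ be its population loss. Let $\bar\phi$ be $L$ plus the regularizer in (1), with coefficients $\lambda_S=(\lambda_{i,j})_{j\in S}$. Both functions are $C^2$, by dominated convergence. For $E\subseteq\{1,\dots,n\}\times S$, let $\Omega_E$ be the linear space of pairs $(W,z)$ in which $W$ vanishes outside $E$.

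**Lemma 3.** *Fix $E$ and a row $i$, and let $A=\{l:(i,l)\in E\}$. If (6) fails for some $j\in S\setminus A$, then the zero set of $\partial L/\partial W_{i,j}$ in $\Omega_E$ has Lebesgue measure zero in $\Omega_E$.*

A missing connection therefore has a nonzero gradient at almost every point. Critical points are special, and they could all lie in the exceptional set. Generic weight decay prevents this.

**Proposition 2.** *Let $\beta>0$. For almost every $(\lambda_S,z^0)$, at every critical point of $\bar\phi$, the support of each row of $W$ is closed.*

*Proof.* There are finitely many patterns $E$. Fix one that has a row $i$ whose support is not closed. Choose $j$ as in Lemma 3, and let $Z_E\subset\Omega_E$ be the corresponding null set.

On the open subset of $\Omega_E$ where all entries indexed by $E$ are nonzero, define
$$\Phi(W,z)=\left(\Big(-\frac1{W_e}\frac{\partial L}{\partial W_e}\Big)_{e\in E},\ \ z+\frac1\beta\nabla_zL\right).$$
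This map does not depend on $(\lambda_S,z^0)$. It is a $C^1$ map between spaces of the same dimension, so it sends null sets to null sets.

Suppose that $\bar\phi$ has a critical point whose nonzero entries are exactly those in $E$. Since $W_{i,j}=0$, the equation for this entry reads $\partial L/\partial W_{i,j}=0$, so the point lies in $Z_E$. The equations for the entries in $E$ and for $z$ read $\Phi(W,z)=(\lambda_E,z^0)$. Hence $(\lambda_E,z^0)$ lies in the image of $Z_E$, which is null. ∎

Genericity cannot be dropped from Proposition 2. On $\{\pm1\}^3$ with the uniform law, take
$$\Pr(y=1\mid x)=\tfrac12+\tfrac18(x_1+x_2)+\tfrac18(x_1-x_2)x_3.$$
This is a staircase, and it is invariant under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. If all $\lambda_{i,j}$ are equal, a minimizer of $\bar\phi$ on $\{w_1=w_2,\ w_3=0\}$ is a critical point, by symmetry, and it misses the third feature.

### B. Main result

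Assume that $(x_S,y)$ has an arbitrary sub-Gaussian law $P$. Assume that the remaining features form a vector $\mathcal N(0,\Gamma)$ independent of $(x_S,y)$, with $\Gamma_{j,j}\le1$, and that $\lambda_{i,j}\ge\beta\|\Gamma\|_{\rm op}$ for $j\notin S$. The last condition is automatic when $\Gamma=I$. All the $\lambda_{i,j}$ can be drawn independently from one interval, so no knowledge of $S$ is needed.

**Theorem 1.** *Fix $P$, the architecture and $\beta>0$. For almost every $(\lambda_S,z^0)$, there is $\theta_0>0$ with the following property. For every $\theta_1\in(0,\theta_0]$ and $\delta\in(0,1)$, there are $K,\varepsilon>0$, independent of $m$ and $\Gamma$, such that if*
$$N\ge K\log m,$$
*then, with probability at least $1-\delta$, the following statements hold for all $\theta\in[\theta_1,\theta_0]$.*

*(a) Every $\varepsilon$-stable point with threshold $\theta$ satisfies $A\subseteq\operatorname{supp}W\subseteq S$ for some closed set $A$.*

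*(b) If $A$ is closed, every local minimizer of $F_\theta$ under the constraint $\operatorname{supp}W\subseteq A$ is an unconstrained local minimizer of $F_\theta$. At least one exists.*

*In particular, all local minimizers of $F_\theta$ have support exactly $S$ if and only if $P$ is a staircase.*

Part (a) covers the local minimizers of $\phi$ on $\ell_{1,\infty}$ balls of any radius, provided that their threshold lies in $[\theta_1,\theta_0]$. Together with part (b) for $A=S$, it also shows that the noise features neither create nor destroy any local minimum of $F_\theta$.

*Proof.* **Choice of $\theta_0$.** Take $(\lambda_S,z^0)$ as in Proposition 2 and $R_0$ as in Lemma 1. Let $\mathcal K$ be the set of pairs $(W_S,z)$ with $\|W_S\|_F\le R_0$ and $\|z\|_2\le R_0$ whose support contains no closed set. This property of the support passes to subsets, so $\mathcal K$ is compact. By Proposition 2, $\nabla\bar\phi$ does not vanish on $\mathcal K$. We can therefore choose $\theta_0\in(0,1]$ such that
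$$\text{at every point of }\mathcal K,\text{ some entry of }\nabla\bar\phi\text{ exceeds }3\theta_0\text{ in absolute value.}\tag{7}$$

**Choice of $\varepsilon$ and $K$.** Set $C=R_0/\theta_1$ and $\varepsilon=\theta_1/(4(1+C))$. Choose $R$ so that $\|z\|_2\le R_0$ implies that $z$ is $R$-bounded. For $K$ large enough, two events hold together with probability at least $1-\delta$.

1. The bounds (4) hold with $\Delta\le\varepsilon$.
2. For $W_{S^c}=0$, $\|W_S\|_F\le R_0$ and $\|z\|_2\le R_0$, the gradients of $\phi$ and $\bar\phi$ in $(W_S,z)$ differ entrywise by at most $\theta_0$.

The first is Lemma 2. The second does not involve $m$. It follows from the uniform law of large numbers, because the gradient of the loss is continuous on a compact parameter set and is bounded there by a multiple of $1+\|x_S\|_2$.

**Proof of (a).** By Lemma 1, the point satisfies $\|W\|_{1,\infty}\le C$, and $z$ is $R$-bounded. If $S^c$ is nonempty, apply Proposition 1 with $T=S^c$ and $\nu=0$. Then $s=0$, whereas $\theta-(1+C)(\Delta+\varepsilon)\ge\theta_1/2$. Hence $W_{S^c}=0$.

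By (2), every entry of $\nabla\phi$ is at most $\theta+\varepsilon\le2\theta_0$ in absolute value. By the second event, every entry of $\nabla\bar\phi$ is then at most $3\theta_0$. By (7), the point is not in $\mathcal K$, so its support contains a closed set.

**Proof of (b).** A constrained minimizer exists because $F_\theta$ is coercive. Let $(W^*,z^*)$ be any constrained local minimizer. It is stationary for the network with inputs $x_A$, so it obeys the bounds of Lemma 1.

At this point, $\nabla\ell$ is a function of $(x_A,y)$. Thus $\mathbb E[x_j\nabla\ell]=0$ for every $j\notin A$, by (6) if $j\in S$ and by independence otherwise. By (4), $\|\nabla_{w_j}\phi\|_1\le\Delta<\theta$ for all $j\notin A$.

These strict inequalities persist in a small Euclidean ball around $(W^*,z^*)$. In that ball, setting the columns outside $A$ to zero does not increase $F_\theta$. The resulting point satisfies the constraint, so its value is at least $F_\theta(W^*,z^*)$. ∎

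### C. Arbitrary distributions

Theorem 1 has two restrictions. The noise is Gaussian, and (6) only detects dependence in the mean. For instance, if $S=\{1\}$, $x_1$ is symmetric and the label depends only on $|x_1|$, then the empty set is closed. A single preprocessing step removes both restrictions.

Assume now only that the features outside $S$ are mutually independent and independent of $(x_S,y)$. All features may be discrete or heavy-tailed. We call $A\subseteq S$ **isolated** if each $x_j$ with $j\in S\setminus A$ is independent of $(x_A,y)$.

Let $Q$ be the quantile function of $\mathcal N(0,1)$, extended to $\mathbb R$ with period $1$. Fix a shift $\alpha\in[0,1)$ and a jitter $\tau>0$, which may be arbitrarily small. We encode each feature $j$ by a variant of random normal scores [16].

1. Rank the $N$ observed values, breaking ties at random.
2. Draw $N$ independent uniform variables on $[0,1]$, and give the $r$-th smallest to the sample of rank $r$. Call the result $\tilde U_j$.
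3. Output $\tilde x_j=Q(\tilde U_j+\alpha+\tau Z_j)$, where $Z_j\sim\mathcal N(0,1)$ is drawn afresh for each sample.

**Theorem 2.** *Let $P$ be any law of $(x_S,y)$, and let $\tau>0$. For all but finitely many $\alpha\in[0,1)$, Theorem 1 holds for the network trained on the encoded data, with "isolated" in place of "closed". In particular, from $\mathcal O(\log m)$ samples, all local minimizers of $F_\theta$ have support $S$ if and only if no proper subset of $S$ is isolated.*

An isolated set is closed after any centered transformation that acts on each feature separately. No such transformation can therefore lead to a weaker condition. The typical obstruction is a parity: if the label is determined by the product of two independent random signs, the empty set is isolated.

*Proof.* **An ideal data set.** For $j\in S$, let $H_j$ be the distribution function of $x_j$, and set
$$U_j=H_j(x_j-)+\upsilon_j\big(H_j(x_j)-H_j(x_j-)\big),$$
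where the $\upsilon_j$ are independent uniform variables. Then $U_j$ is uniform, and $x_j$ is almost surely a function of $U_j$ [17]. We may use the $\upsilon_j$ to break ties, so that $U_j$ and $\tilde U_j$ have the same ranks.

Let $\bar x_j=Q(U_j+\alpha+\tau Z_j)$ for $j\in S$, and $\bar x_j=\tilde x_j$ otherwise. For $j\notin S$, the ranks form a uniform permutation, independent of the labels and of the other columns. The column $\tilde U_j$ is thus an independent uniform sample. Hence the data $(\bar x,y)$ satisfy the assumptions of Theorem 1, with $\Gamma=I$.

**Its closed sets.** An isolated set is closed for $(\bar x_S,y)$, because each $\bar x_j$ is centered. Conversely, suppose that $x_j$, with $j\in S\setminus A$, is not independent of $(x_A,y)$. Then $U_j$ is not independent of $(U_A,y)$. Write $\mathrm e(t)=e^{2\pi\mathrm it}$. Since $U_j$ is uniform, there are $a\in\mathbb Z^A$ and a class $c$ such that
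$$\gamma_l=\mathbb E\big[\mathrm e(lU_j+a\cdot U_A)1_{y=c}\big]$$
is nonzero for some integer $l\ne0$. Expanding $Q$ in its Fourier series in $L^2[0,1]$ gives
$$\mathbb E\big[\bar x_j\,\mathrm e(a\cdot(U_A+\tau Z_A))1_{y=c}\big]=\sum_{l\in\mathbb Z}\hat Q(l)\,\gamma_l\,e^{-2\pi^2\tau^2(l^2+\|a\|_2^2)}\,\mathrm e(l\alpha).\tag{8}$$

Since $Q$ is strictly increasing on $(0,1)$, for $l\ge1$ the integral of $Q(t)\sin(2\pi lt)$ is negative on each interval $[r/l,(r+1)/l]$. Thus $\hat Q(l)\ne0$ for all $l\ne0$. The right side of (8) is therefore a nonzero periodic analytic function of $\alpha$, and it has finitely many zeros in $[0,1)$.

The factor that multiplies $\bar x_j$ in (8) is a function of $(\bar x_A,y)$. Outside those zeros, $A$ is therefore not closed. As there are finitely many sets $A$, closed and isolated sets coincide for all but finitely many $\alpha$.

**Comparison of the two data sets.** Let $\varrho^2=\hat{\mathbb E}\|\tilde x-\bar x\|_2^2$, which involves only the coordinates in $S$. For $j\in S$, the Glivenko–Cantelli theorem shows that $\tilde U_j-U_j\to0$ in probability as $N\to\infty$. Both variables are uniform and independent of $Z_j$. Approximating $Q$ in $L^2$ by a continuous periodic function then shows that the expectation of $\varrho^2$ tends to $0$, at a rate independent of $m$. Moreover, $\hat{\mathbb E}\,\bar x_j^2\le4$ for all $j$ with probability as close to $1$ as we wish, when $N\ge K\log m$ and $K$ is large.

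Consider parameters with $\|W\|_F\le R_0$, $\|z\|_2\le R_0$ and $\|W\|_{1,\infty}\le C$. In the empirical $L^2$ norm, the two versions of $h$ differ by at most $R_0\varrho$, and each coordinate of the ideal one has norm at most $2C+R_0$. The functions $\nabla\ell$ and $\nabla^2\ell$ are bounded and Lipschitz in $h$, and the derivative of $\nabla_V\ell$ in $h$ is $\mathcal O(1+\|h\|_2)$.

By the Cauchy–Schwarz inequality, replacing $\tilde x$ by $\bar x$ changes $\nabla_W\phi$, $\nabla_z\phi$ and $\nabla_b^2\phi$ by $\mathcal O(\varrho+\varrho^2)$ in the norms of (2) and (3), uniformly in $m$. For $K$ large, this is at most $\varepsilon/2$ with the required probability.

Lemma 1 holds for any data. Hence an $(\varepsilon/2)$-stable point for $\tilde x$ is $\varepsilon$-stable for $\bar x$, which gives (a). The proof of (b) is unchanged, with the bound $\Delta+\varepsilon/2<\theta$ in place of $\Delta<\theta$. ∎

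### D. Implementation

The theorems apply to any optimizer that reaches a stable point. Algorithm 1 is one that does so from any initialization. Its column update is the clipping formula of [1], with the threshold prescribed instead of the radius. We write $P_1^r$ for the projection onto the $\ell_1$ ball of radius $r$.

> **Algorithm 1: Descent to a stable point**
>
> **Data:** an initial point $(W,z)$, $\theta>0$, and $\varepsilon,\eta\in(0,1]$.
>
> Repeat:
> 1. $(W,z)\leftarrow(W,z)-\eta\nabla\phi(W,z)$.
> 2. $w_j\leftarrow w_j-P_1^{\eta\theta}(w_j)$ for every column $j$.
> 3. If lines 1–2 moved the point by more than $\eta\varepsilon/(2\sqrt n)$ in Euclidean norm, go to line 1.
> 4. If the least eigenvalue of $\nabla_b^2\phi$ is at least $-\varepsilon/n$, return $(W,z)$.
> 5. Let $u$ be a corresponding unit eigenvector. Replace $b$ by whichever of $b\pm(\eta\varepsilon/n)u$ gives the smaller $\phi$.

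Let $F^0$ be the initial value of $F_\theta$. Let $\mathcal C$ be the convex set defined by $\theta\|W\|_{1,\infty}\le F^0$ and $\frac\beta2\|z-z^0\|_2^2\le F^0$. Let $\Lambda\ge1$ bound the first three derivatives of $\phi$ within distance $1$ of $\mathcal C$. For a fixed architecture and fixed $\beta>0$, $z^0$, $\theta$ and $F^0$, the chain rule bounds $\Lambda$ by a polynomial in $m$, the largest $\lambda_{i,j}$ and the largest norm of a sample.

**Proposition 3.** *With $\eta=1/\Lambda$, Algorithm 1 returns an $\varepsilon$-stable point with threshold $\theta$ within $1+8F^0\Lambda^2n^3/\varepsilon^3$ iterations.*

*Proof.* Lines 1–2 form a proximal gradient step for $F_\theta$. The proximal map is nonexpansive and preserves $\mathcal C$, so a step from $\mathcal C$ ends within distance $1$ of $\mathcal C$. A step of length $t$ lowers $F_\theta$ by at least $t^2/(2\eta)$. At the new point, the optimality condition of the proximal map gives a subgradient of $F_\theta$ of Euclidean norm at most $2t/\eta$. Thus (2) holds whenever line 4 is reached, and (3) holds if the algorithm stops.

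By Taylor's formula, line 5 lowers $F_\theta$ by at least $\eta^2\varepsilon^3/(3n^3)$. The iterates therefore stay in $\mathcal C$, and each iteration but the last lowers $F_\theta\ge0$ by at least $\eta^2\varepsilon^3/(8n^3)$. ∎

## IV. The Supervised Autoencoder Framework

The encoder of [1], with the SiLU activation, is our network with $D=1$. Its objective also contains a weighted reconstruction loss. Theorem 1(a) applies to every $(\varepsilon/2)$-stable point of that objective at which the reconstruction term contributes at most $\varepsilon/2$ to (2) and (3).

The synthetic data of [1] consist of Gaussian clusters in a few coordinates, padded with independent Gaussian noise. This is the model of Section III-B, and the staircase condition is easy to test on it. A feature with a nonzero mean in some class belongs to every closed set. So does a feature that is correlated, within some class, with a feature that belongs to every closed set.

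For two spherical classes, Proposition 1 gives more. The next statement needs no genericity, no sparsity and no weight decay, and its constant does not depend on the widths.

**Corollary 1.** *Let $q=2$ and $x=(-1)^yd+\xi$, where $\|d\|_\infty\le1$ and $\xi\sim\mathcal N(0,I)$ is independent of $y$. In the setting of Lemma 2, let $\Delta'=(1+C)(\Delta+\varepsilon)$. With probability at least $1-\delta$, for every $\varepsilon$-stable point with threshold $\theta$, $\|W\|_{1,\infty}\le C$ and $R$-bounded $z$, there is a number $\gamma\ge0$ such that*
$$\{j:\gamma|d_j|>\theta+\Delta'\}\ \subseteq\ \operatorname{supp}W\ \subseteq\ \{j:\gamma|d_j|\ge\theta-\Delta'\}.$$

*Proof.* Apply Proposition 1 to each $T=\{j\}$, with $\nu_j=(-1)^yd_j$. Then $s=\gamma|d_j|$, where $\gamma=\|\mathbb E[(-1)^y\nabla\ell]\|_1$ does not depend on $j$. ∎

Up to the error $\Delta'$, all these local minima rank the features in the same order. They differ only in where they cut the list.

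## V. Conclusion and Perspectives

We have characterized when the $\ell_{1,\infty}$ norm selects the right features at every local minimum of a neural network. Noise features are rejected because using them would create negative curvature in the biases. Informative features are retained because generic weight decay keeps critical points away from the zeros of their gradients. After a rank encoding, the only obstruction is an isolated proper subset.

The results have limits. The constant $\theta_0$ comes from a compactness argument, and we have no explicit bound on it in terms of $k$ and the architecture. The theorems concern the support, and do not bound the prediction error. The ReLU activation and reconstruction losses of large weight are not covered, and we report no experiments. The most useful next step would be a quantitative version of Proposition 2, which would allow $k$ to grow with $N$.

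## VI. Appendix

### A. Proof of Lemma 1

In this proof, "bounded" means bounded in terms of $\beta$, $z^0$ and the architecture. Let $r^{(l)}$ be the gradient of $\ell$ with respect to $h^{(l)}$. We show by downward induction that, for every sample, $r^{(l)}$ is bounded and $\langle r^{(l)},h^{(l)}\rangle$ is bounded below.

For $l=D+1$, we have $\|r^{(D+1)}\|_1\le2$. The loss is convex and nonnegative in $f$, and it equals $\log q$ at $f=0$. Hence $\langle r^{(D+1)},f\rangle\ge-\log q$.

Assume the claim for $l+1$, with lower bound $-B$, and let $z_l=(V_l,c_l)$. Since $h^{(l+1)}$ is linear in $z_l$,
$$\langle z_l,\nabla_{z_l}\hat{\mathbb E}\,\ell\rangle=\hat{\mathbb E}\langle r^{(l+1)},h^{(l+1)}\rangle\ge-B.$$
Then (2) gives $\beta\langle z_l,z_l-z_l^0\rangle\le B+\|z_l\|_2$, so $z_l$ is bounded. It follows that $r^{(l)}=\sigma'(h^{(l)})\odot V_l^\top r^{(l+1)}$ is bounded. By (A2), $\langle r^{(l)},h^{(l)}\rangle$ differs by a bounded amount from
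$$\langle V_l^\top r^{(l+1)},\sigma(h^{(l)})\rangle=\langle r^{(l+1)},h^{(l+1)}-c_l\rangle,$$
which is bounded below. This completes the induction.

Next, $\|\hat{\mathbb E}\,r^{(1)}+\beta(b-b^0)\|_2\le1$, so $b$ is bounded. Therefore $\langle W,\nabla_W\hat{\mathbb E}\,\ell\rangle=\hat{\mathbb E}\langle r^{(1)},h-b\rangle\ge-B'$, with $B'$ bounded. Pairing (2) with $W$ gives
$$\beta\|W\|_F^2+(\theta-\varepsilon)\|W\|_{1,\infty}\le B'.$$
Since $\varepsilon\le\theta/2$, the lemma follows. ∎

### B. Proof of Lemma 2

We use the layer-by-layer argument of [18], applied to derivatives in the spirit of [19]. Let $p=\log(8m/\delta)$, so that $2\le p\le N$. Fix a multiplier $\zeta\in\{1,x_1,\dots,x_m\}$. For a class $\mathcal G$ of functions of $(x,y)$, define
$$\rho(\mathcal G)=\Big\|\sup_{g\in\mathcal G}\Big|\frac1N\sum_{t=1}^N\chi_t\zeta_tg_t\Big|\Big\|_{L^p},$$
where the $\chi_t$ are independent random signs and the subscript $t$ denotes evaluation at the $t$-th sample. We need three rules.

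1. $\rho$ is homogeneous, subadditive under sums of classes, and unchanged by taking absolutely convex hulls.
2. If $\psi$ is $B$-Lipschitz, then $\rho(\psi\circ\mathcal G)\le2B\rho(\mathcal G)+|\psi(0)|\,\rho(\{1\})$.
3. If $\mathcal G$ and $\mathcal G'$ are uniformly bounded by $B$, the class of their products has $\rho\le4B(\rho(\mathcal G)+\rho(\mathcal G'))$.

Rule 1 is immediate. For rule 2, we use the contraction theorem [20, Theorem 4.12]. For $1$-Lipschitz maps $\psi_t$ that vanish at $0$ and a bounded set $\mathcal T\subset\mathbb R^N$, it gives
$$\mathbb E_\chi\sup_{v\in\mathcal T}\Big|\sum_t\chi_t\psi_t(v_t)\Big|^p\le2^p\,\mathbb E_\chi\sup_{v\in\mathcal T}\Big|\sum_t\chi_tv_t\Big|^p.$$
We apply it conditionally on the sample, with $v_t=\zeta_tg_t$ and $\psi_t(v)=\zeta_t(\psi(v/\zeta_t)-\psi(0))/B$, omitting the terms with $\zeta_t=0$. Rule 3 follows from rule 2 and the identity $4gg'=(g+g')^2-(g-g')^2$.

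Call a class *small* if $\rho=\mathcal O((1+C)\sqrt{p/N})$, with a constant that depends only on $R,D,q,\kappa$. If $g$ is $1$, a coordinate $x_l$ or a label indicator, then $\chi\zeta g$ is centered and sub-exponential. Bernstein's inequality gives $\rho(\{g\})=\mathcal O(\kappa^2\sqrt{p/N})$. Taking the maximum over the $m$ coordinates costs a factor of at most $m^{1/p}\le e$.

For each layer, consider three classes: the values $g$ of its units, the derivatives $u^\top\nabla_hg$, and the second derivatives $u^\top\nabla_h^2g\,v$. Here the unit, the admissible parameters and $u,v\in[-1,1]^n$ all vary. We claim that the three classes are small and that the last two are uniformly bounded.

For $g=h_i$, this holds by rule 1, because each row of $W$ has $\ell_1$ norm at most $C$ and the derivatives are $u_i$ and $0$. An affine layer preserves the claim, again by rule 1. An activation produces
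$$\sigma(g),\qquad\sigma'(g)\,u^\top\nabla_hg,\qquad\sigma''(g)(u^\top\nabla_hg)(v^\top\nabla_hg)+\sigma'(g)\,u^\top\nabla_h^2g\,v.$$
It therefore preserves the claim, by (A1) and rules 1–3.

The function $\log\sum_ce^{f_c}$ is computed by $q-1$ further steps of the same kind, since $\log(e^a+e^{a'})=a+\mathrm{softplus}(a'-a)$. The derivatives of $f_y=\sum_c1_{y=c}f_c$ are handled by rule 3. Thus the classes $\{u^\top\nabla\ell\}$ and $\{u^\top\nabla^2\ell\,v\}$ are small.

By symmetrization, $\sup_g|(\hat{\mathbb E}-\mathbb E)[\zeta g]|$ has $L^p$ norm at most $2\rho(\mathcal G)$. By Markov's inequality, it exceeds $2e\rho(\mathcal G)$ with probability at most $e^{-p}$. We use the first class with each $\zeta=x_j$ and the second with $\zeta=1$. A union bound over these $m+1$ events proves (4). ∎

### C. Proof of Lemma 3

Write $\ell=\Psi_y(\sigma(h),V)$, where $\Psi_c(a,V)$ is real analytic in $(a,V)$. Let $\partial_i$ denote the derivative in $a_i$, and let $\omega\in\mathbb R^A$ be the free part of row $i$ of $W$. Then
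$$\frac{\partial L}{\partial W_{i,j}}=\mathbb E\big[x_j\,\sigma'(h_i)\,\partial_i\Psi_y(\sigma(h),V)\big],\qquad h_i=\omega\cdot x_A+b_i.$$
Fix $(W,b,V)\in\Omega_E$. Let $s(t)$ be the value of this derivative when $b$ is replaced by $b-t\mathbf 1$.

**Step 1: $s$ is analytic on $\mathbb R$.** By (A1), each layer multiplies imaginary parts by at most a constant that does not depend on $x$. Hence, for $t$ in a strip around $\mathbb R$ whose width depends only on $V$, all the vectors $h^{(l)}$ have imaginary parts smaller than $1$ in absolute value. On that strip,
$$\Big|\sum_ce^{f_c}\Big|\ge\cos(1)\sum_c|e^{f_c}|,$$
so the softmax of $f$ is holomorphic and bounded. By the chain rule, $\partial\ell/\partial h_i$ is holomorphic in $t$ and bounded uniformly in $(x,y)$. Thus $s$ is holomorphic on the strip.

**Step 2: the limit as $t\to+\infty$.** For fixed $V$, the function $\partial_i\Psi_y(\cdot,V)$ is bounded and continuous. Also, $|x_j|e^{2|\omega\cdot x_A|}$ is integrable. By (A3) and dominated convergence,
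$$\frac{s(t)}{\sigma'(-t)}\longrightarrow e^{b_i}g(\omega,V),\qquad g(\omega,V)=\sum_{c=1}^qM_c(\omega)\,\partial_i\Psi_c(0,V),$$
where $M_c(\omega)=\mathbb E[x_je^{\omega\cdot x_A}1_{y=c}]$. The functions $M_c$ are entire, so $g$ is real analytic.

**Step 3: $g$ is not identically zero.** Suppose that all the $M_c$ vanished on $\mathbb R^A$. They would then vanish at imaginary arguments as well. The finite signed measures $B\mapsto\mathbb E[x_j1_{x_A\in B}1_{y=c}]$ would have zero Fourier transforms, and (6) would hold for $j$. So we can fix $\omega$ such that the vector $M=(M_c(\omega))_c$ is nonzero.

Let $J=\partial f/\partial a_i\in\mathbb R^q$, and let $\varpi$ be the softmax of $f$, both evaluated at $a=0$. Then $\partial_i\Psi_c(0,V)=\langle J,\varpi\rangle-J_c$, so
$$g(\omega,V)=\Big\langle J,\ \Big(\sum_cM_c\Big)\varpi-M\Big\rangle.$$
We can choose $V$ to make $J$ any vector. To do so, keep a single path of unit weights from neuron $i$ to the last hidden layer, and choose the biases on it so that $\sigma'\ne0$. Then $J$ is a nonzero multiple of a column of $V_D$, which is free. The output bias $c_D$ then makes $\varpi$ any positive probability vector, without changing $J$.

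Since $M\ne0$, at most one $\varpi$ satisfies $(\sum_cM_c)\varpi=M$. Since $q\ge2$, we can choose another one, and then choose $J$ so that $g(\omega,V)\ne0$.

**Step 4: conclusion.** A nonzero real analytic function on a Euclidean space vanishes only on a null set. Hence $g(\omega,V)\ne0$ for almost every $(W,V)$. For such a pair and any $b$, Steps 1 and 2 show that $s$ is analytic and not identically zero, so its zeros are isolated. The zero set of $\partial L/\partial W_{i,j}$ therefore meets each line $b+\mathbb R\mathbf 1$ in a countable set. This zero set is closed, and Fubini's theorem shows that it is null in $\Omega_E$. ∎
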